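# The local limit of a Boltzmann mean-field game for knowledge growth: short-time well-posedness and an obstruction to convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents learn only from peers within a small distance $\varepsilon$, the Lucas–Moll model of knowledge growth reduces formally to a local mean-field game, derived by Burger, Kanzler and Wolfram. We ask whether equilibria really approach this game. We treat the exponential learning kernel, power learning rates, and linear, isoelastic or logarithmic utility.

The local game is strictly hyperbolic and violates the usual monotonicity condition. Nevertheless it has a classical solution on short horizons, unique in a natural class, for smooth positive initial densities with power-like tails that vanish fast enough at the origin.

For $\varepsilon>0$, however, optimal learning acts as a negative viscosity. Locally uniform convergence to this solution at any algebraic rate forces the initial density to be of Gevrey class. For explicit $C^\infty$ densities and small $\varepsilon$, every equilibrium is at uniform distance at least $|\log\varepsilon|^{-31}$ from it. Unless the density becomes large or the learning time approaches $0$ or $1$, the learning time then has total variation at least $\varepsilon^{-1}|\log\varepsilon|^{-39}$ at some time, and so is not monotone. Slower or weak convergence is not excluded.

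## 1 Introduction

The Boltzmann mean-field game (BMFG) of Lucas and Moll [15] describes agents who divide their time between producing and learning from better-informed others. Most of its analysis assumes that learning does not depend on the knowledge gap. This includes the work on existence and balanced growth paths [5, 6], and on travelling waves and long-time behaviour with diffusion [3, 18, 19].

Burger, Kanzler and Wolfram [4] studied limits to learning and let the range of the learning kernel tend to zero. A Taylor expansion led them to a first-order mean-field game with local coupling, whose solvability they left open. We ask whether this game describes the equilibria of the BMFG. We know of no earlier rigorous result on the local game or on the passage to it.

The available theory of local mean-field games does not apply. Results for first-order games rest on monotonicity, which makes the system elliptic in space-time [7, 12, 17]. The Sobolev theory for non-separable Hamiltonians without monotonicity uses diffusion [1, 2]. Hyperbolic systems do arise from forward-forward games [11], but there both unknowns are prescribed at the same time.

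We borrow three ideas: Friedrichs' symmetric positive systems [10], the exponential Fourier weights of Foias and Temam [9], and the principle that an unstable equation can be solved only for very regular data, as in Métivier [16] (see also [14]). Local limits are also known to fail for some nonlocal conservation laws, which involve no optimisation [8]. Standard Sobolev calculus is taken from [13].

### 1.1 The Boltzmann mean-field game and its local limit

Let $f(z,t)$ be the density of agents with knowledge $z>0$, let $V$ be their value function, and let $r\ge0$ be the discount rate. For a utility $U$ and a learning rate $\alpha$, put
$$H(z,B)=\max_{s\in[0,1]}\big[U((1-s)z)+\alpha(s)B\big].$$
The maximiser $S$ is the optimal learning time. In the scaling of [4, Section 4], the exponential kernel is $k_\varepsilon(z,y)=\varepsilon^{-2}e^{-|z-y|/\varepsilon}$, and the BMFG reads
$$
\begin{aligned}
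&\partial_tf=f\int_0^zk_\varepsilon(z,y)\,\alpha(S(y,t))f(y,t)\,dy-\alpha(S)f\int_z^\infty k_\varepsilon(y,z)f(y,t)\,dy,\\
&\partial_tV-rV=-H(z,B),\qquad B=\int_z^\infty k_\varepsilon(y,z)\big(V(y,t)-V(z,t)\big)f(y,t)\,dy.
\end{aligned}\tag{1}
$$
Its formal limit is the local game
$$\partial_tf+\partial_z\big(f^2\alpha(S)\big)=0,\qquad \partial_tV-rV=-H(z,B),\qquad B=f\,\partial_zV.\tag{2}$$
Both systems carry the conditions $f(\cdot,0)=f_I$ and $V(\cdot,T)=0$.

### 1.2 Our contribution

Under Assumption 1 below we show the following.

- **The local game is solvable on short horizons.** For data satisfying Assumption 2, system (2) has a classical solution, unique in a class of bounded logarithmic perturbations (Theorem 2).
- **Optimal learning destabilises (1).** Around a homogeneous state with $0<S<1$, both modes grow at every non-zero frequency (Lemma 3). No choice of the initial value function can therefore prevent a perturbation of $f_I$ from growing.
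- **Convergence forces regularity.** Suppose that, on a rectangle adjacent to $t=0$, the densities stay bounded and the learning times stay away from $0$ and $1$. If the learning times converge uniformly at an algebraic rate to a Lipschitz limit, or are bounded in a Hölder space, then $f_I$ is of Gevrey class there (Theorem 8).
- **Explicit smooth data violate the expansion.** For these data, every solution with the same bounds has a rapidly oscillating learning time (Theorem 9). No solution of (1) comes within $|\log\varepsilon|^{-31}$ of the solution of (2) (Corollary 10).

Section 2 treats the local game. Section 3 studies the linearisation of (1), and Section 4 passes to the nonlinear problem.

### 1.3 Notation and assumptions

**Assumption 1.** $U'(y)=y^{-\zeta}$ with $\zeta\in[0,1]$, and $\alpha(s)=\alpha_0s^n$ with $\alpha_0>0$ and $n\in(0,1)$.

This is assumed throughout. Where $0<S<1$, the optimality condition is
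$$S^{1-n}(1-S)^{-\zeta}=n\alpha_0b,\qquad b=z^{\zeta-1}B.\tag{3}$$
There $S=\Sigma(b)$ with $\Sigma'>0$, the function $H$ is real analytic, and
$$H_B=\alpha(S),\qquad H_z=z^{-\zeta}(1-S)^{1-\zeta},\qquad q:=\frac{BH_{BB}}{H_B}=\frac{n}{1-n+\zeta S/(1-S)}>0 .$$
The elasticity $q$ measures how strongly learning responds to its benefit.

**Assumption 2.** $f_I$ is a positive probability density. The function $\varphi(x)=e^{-x}f_I(e^x)$ lies in $L^2(\mathbb R)$. For some $m\ge3$, the function $\lambda=\varphi'/\varphi$ and its first $m$ derivatives are continuous and bounded.

This is used only in Section 2 and Corollary 10. It implies $f_I\le C\min(z,1/z)$. An example with a Pareto tail is $f_I\propto z^2(1+z)^{-\beta-2}$, $\beta>1$.

A *solution of* (1) consists of continuous functions $f\ge0$ and $V$ that are $C^1$ in time, such that $\int f\,dz=1$ and the integral defining $B$ converges absolutely. A function is *Gevrey of order* $s$ if its $k$-th derivatives are locally bounded by $C^{k+1}(k!)^s$. The constants $c,C>0$ may change from line to line.

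## 2 Analysis of the local mean-field game

**Type of the system.** Put $x=\log z$, $\tau=T-t$ and $\vartheta(\tau)=\int_0^\tau e^{-rs}ds$. Define $w=(w_1,w_2)$ by
$$f=f_I\,e^{w_1},\qquad \partial_zV=\vartheta\,z^{-\zeta}e^{w_2}.\tag{4}$$
Then $b=\vartheta\varphi e^{w_1+w_2}$. If $w$ is bounded and $T$ is small, then $0<S<1$ for $\tau>0$.

Write $a=\varphi e^{w_1}\alpha(S)$. Differentiating the second equation of (2) in $z$, we obtain
$$\mathcal Lw-\mathcal A\,\partial_xw=F+\tau^{-1}(0,g),\qquad w_1|_{\tau=T}=0,\tag{5}$$
where
$$\mathcal Lw=\partial_\tau w+\tau^{-1}(0,w_2),\qquad \mathcal A=aA_q,\qquad A_q=\begin{pmatrix}2+q&q\\1&1\end{pmatrix},\qquad g=e^{-w_2}-1+w_2,$$
$$F_1=a\big(2+(2+q)\lambda\big),\qquad F_2=a(\lambda+1-\zeta)+e^{-w_2}\frac{(1-S)^{1-\zeta}-1}{\vartheta}+\Big(\frac1\vartheta-\frac1\tau\Big)(e^{-w_2}-1).$$
The terminal condition for $V$ has become the requirement that $w$ stay bounded as $\tau\to0$.

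The matrix $A_q$ has discriminant $(1+q)^2+4q>0$. So (5) is a strictly hyperbolic system with one condition at each end of the time interval. Such problems are usually resonant, like the Dirichlet problem for the wave equation. Here the diagonal entries of $A_q$ differ, which keeps the upper left entry of $e^{isA_q}$ away from zero for all real $s$.

The tool for variable coefficients is the constant indefinite matrix
$$Q=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\text{for which}\qquad QA_q=\begin{pmatrix}3+q&1+q\\1+q&q-1\end{pmatrix}$$
is symmetric for every $q$.

**The linear problem.** Set
$$\|w\|_k^2=\frac1T\int_0^T\|w\|_{H^k}^2\,d\tau,\qquad |w|_k=\operatorname*{ess\,sup}_\tau\|w\|_{H^k},\qquad N(w)=\|w\|_m+|w|_{m-1}.$$

**Lemma 1.** *Let $\mathcal A(x,\tau)$ be bounded, with $Q\mathcal A$ symmetric. The following holds with constants depending only on $m$.*

1. *If $T\|\partial_x\mathcal A\|_\infty\le c$, $\|w\|_1+\|\tau\partial_\tau w\|_0<\infty$ and $w_1(T)=0$, then $\|w\|_0\le C\|\tau(\mathcal Lw-\mathcal A\partial_xw)\|_0$.*
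2. *If $TN(\mathcal A)\le c$, and $F,g$ are given functions with finite $N$-norm, then (5) has a unique solution with $N(w)<\infty$. It satisfies $N(w)\le C\big(TN(F)+N(g)\big)$.*

*Proof.* In $L^2(\mathbb R)$ we have
$$2\tau\langle Q\mathcal Lw,w\rangle=\frac{d}{d\tau}\big(\tau\langle Qw,w\rangle\big)-\|w\|_{L^2}^2 .$$
The function $\tau\langle Qw,w\rangle$ is absolutely continuous. Its limit at $\tau=0$ vanishes because $\|w\|_0<\infty$. At $\tau=T$ it equals $-T\|w_2(T)\|^2_{L^2}$. Hence
$$\int_0^T\|w\|_{L^2}^2\,d\tau+T\|w_2(T)\|_{L^2}^2=-2\int_0^T\tau\langle Q\mathcal Lw,w\rangle\,d\tau .\tag{6}$$
Since $2\langle Q\mathcal A\partial_xw,w\rangle=-\langle Q(\partial_x\mathcal A)w,w\rangle$, part 1 follows. It gives uniqueness in part 2.

For existence, note that
$$\mathcal L^{-1}G=\Big(-\int_\tau^TG_1\,ds,\ \ \frac1\tau\int_0^\tau sG_2\,ds\Big).$$
By Hardy's inequality, $\mathcal L$ is an isomorphism from $\{\|w\|_0+\|\tau\partial_\tau w\|_0<\infty,\ w_1(T)=0\}$ onto $\{\|\tau G\|_0<\infty\}$. Moreover,
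$$\|\mathcal L^{-1}G\|_k\le2\|\tau G\|_k,\qquad |\mathcal L^{-1}G|_k\le T\|G\|_k,\qquad |\mathcal L^{-1}(0,g/\tau)|_k\le|g|_k.\tag{7}$$

Replace $\mathcal A\partial_x$ by the bounded operator $\mathcal A_h=J_h\mathcal A\partial_xJ_h$, where $J_h$ is a symmetric mollifier in $x$. The estimate of part 1 holds for $\mathcal L-s\mathcal A_h$, uniformly in $s\in[0,1]$. The method of continuity therefore gives a solution of the mollified problem, and $N(w)<\infty$ by (7).

Apply (6) to $\partial_x^kw$ for $k\le m$, and use the commutator bound
$$\|[\partial_x^k,\mathcal A]\partial_xw\|_{L^2}\le C\big(\|\partial_x\mathcal A\|_\infty\|w\|_{H^m}+\|\mathcal A\|_{H^m}\|\partial_xw\|_\infty\big).$$
This yields
$$\|w\|_m\le C\big(T\|F\|_m+\|g\|_m+TN(\mathcal A)N(w)\big).$$
From (7) we also get
$$|w|_{m-1}\le CTN(\mathcal A)\|w\|_m+T\|F\|_m+|g|_{m-1}.$$
Adding these gives the claimed bound, uniformly in $h$. A weak limit as $h\to0$ solves (5). ∎

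**Existence and uniqueness of a solution.** We call a solution of (2) *classical* if $f$, $V$ and $\partial_zV$ are continuous up to $t=T$, and $f$ and $\partial_zV$ are $C^1$ for $t<T$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $M\ge1$. There is $T_0>0$ such that, for $T\le T_0$, system (2) has exactly one classical solution of the form (4) with $|w|+|\partial_xw|\le M$. It conserves mass, satisfies $0<S<1$ for $t<T$, and obeys $N(w)\le CT$.*

*Proof.* For small $b$, equation (3) gives $|(b\partial_b)^k\Sigma|\le C_k\Sigma\le C_kb$. So, for $w$ in a bounded set and $T$ small, $\mathcal A$ and $F$ have bounded derivatives in $(x,w)$ up to order $m$, uniformly in $\tau$. At $w=0$, these functions and their $x$-derivatives are bounded by $C\varphi\in L^2$. If $N(w)\le\delta\le1$, the Moser estimates therefore give
$$N(\mathcal A(w))+N(F(w))\le C,\qquad N(g(w))\le C\delta^2.$$

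Given $\bar w$ with $N(\bar w)\le\delta$, solve (5) with $\mathcal A,F,g$ evaluated at $\bar w$. Lemma 1 gives $N(w)\le C(T+\delta^2)$. For two inputs, part 1 of the lemma gives
$$\|w-w'\|_0\le C(T+\delta)\|\bar w-\bar w'\|_0.$$
The ball $\{N\le\delta\}$ is complete in $\|\cdot\|_0$. Choosing first $\delta$ and then $T$ small, we obtain a fixed point. It satisfies $N(w)\le C(T+N(w)^2)$, and hence $N(w)\le CT$.

By (5), $w\in C((0,T];H^{m-1})$, so $w$ is $C^1$ for $\tau>0$. Since $\partial_\tau w_1$ is bounded, $f$ extends continuously to $t=T$. Let $p=\vartheta z^{-\zeta}e^{w_2}$ and define
$$V(z,t)=\int_t^Te^{-r(s-t)}H\big(z,(fp)(z,s)\big)\,ds .$$
Both $\partial_zV$ and $p$ solve $\partial_tY-rY=-\partial_z[H(z,fp)]$ with $Y(T)=0$, so they coincide. Thus (2) holds. Mass is conserved because the flux is $O(f_I^2)$.

For uniqueness, let $w$ and $w'$ both satisfy the bound $M$. The second equation in (5) gives $\partial_\tau|w_2|\le-c|w_2|/\tau+C$. As $w_2$ is bounded, $|w_2|\le C\tau$, and likewise for $w_2'$. The function $d=(w-w')/\cosh x$ then satisfies
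$$\tau\,|\mathcal Ld-\mathcal A(w)\partial_xd|\le CT|d|,$$
with $C$ depending on $M$. Part 1 of Lemma 1 gives $d=0$ for small $T$. ∎

## 3 Investigation of the linearised Boltzmann game

From now on, $x$ and $\tau$ denote microscopic variables:
$$z=z_0+\varepsilon x,\qquad t=\varepsilon\tau,\qquad v=V/\varepsilon.$$
Extend $f$ by zero to $z\le0$, and set $E_\pm u(x)=\int_0^\infty e^{-s}u(x\pm s)\,ds$. System (1) becomes
$$\partial_\tau f=f\big(E_-(\alpha f)-\alpha E_+f\big),\qquad \partial_\tau v=\varepsilon rv-H(z_0+\varepsilon x,B),\qquad B=E_+(vf)-vE_+f,\tag{8}$$
where $\alpha=\alpha(S)$.

Fix $f_0,p_0>0$ such that $B_0=f_0p_0$ gives $0<S<1$ at $z_0$. Write
$$f=f_0(1+u_1),\qquad v=\bar v(\tau)+p_0(x+u_2),\qquad\text{where }\ \bar v'=\varepsilon r\bar v-H(z_0,B_0).\tag{9}$$
Then $B=B_0(1+\beta(u))$ with
$$\beta(u)=E_+^2u_1+(E_+-1)u_2+E_+(u_1u_2)-u_2E_+u_1 .$$
System (8) takes the form $\partial_\tau u=\mathcal G(u,\varepsilon x)$. Here, with $a=H_B\big(z_0+\iota,B_0(1+\beta(u))\big)$,
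$$
\begin{aligned}
\mathcal G_1(u,\iota)&=f_0(1+u_1)\big[E_-\big(a(1+u_1)\big)-aE_+(1+u_1)\big],\\
\mathcal G_2(u,\iota)&=r(\iota+\varepsilon u_2)-p_0^{-1}\big[H\big(z_0+\iota,B_0(1+\beta(u))\big)-H(z_0,B_0)\big].
\end{aligned}
$$

Let $\mathcal M$ be the linearisation of $\mathcal G$ in $u$ at $u=0$, $\iota=0$, $\varepsilon=0$. The symbol of $E_+$ is $k=(1-i\xi)^{-1}$. With $c_0=f_0H_B(z_0,B_0)$, the symbol of $\mathcal M$ is
$$\mathcal M(\xi)=c_0\begin{pmatrix}\bar k-k+q(\bar k-1)k^2&\ q|k-1|^2\\-k^2&1-k\end{pmatrix}.$$
Constants in this section are uniform for $(c_0,q)$ in compact subsets of $(0,\infty)^2$.

**Growth of both modes.** Let $d(\xi)$ be the smaller of the real parts of the two eigenvalues of $\mathcal M(\xi)$.

**Lemma 3.** *For every $K>0$ there is $c>0$ such that $d(\xi)\ge c\xi^2$ for $|\xi|\le K$.*

*Proof.* An eigenvalue $c_0\sigma$ satisfies
$$(\sigma-\bar k+k)(\sigma+k-1)=q(\bar k-1)k^2\sigma.$$
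For $\xi\ne0$, put
$$\sigma=-\frac{i\xi\mu}{1+\xi^2},\qquad q'=\frac q{1+\xi^2},\qquad \mu_*=\frac2{1+q'}\in(0,2).$$
The equation becomes
$$\mu(\mu-2)=(1+i\xi)(1+q')(\mu-\mu_*).$$
For $|\xi|\le K$, its roots stay at a positive distance from $\mu_*$, by compactness. Divide by $\mu-\mu_*$ and use
$$\frac{\mu(\mu-2)}{\mu-\mu_*}=\mu+\mu_*-2-\frac{\mu_*(2-\mu_*)}{\mu-\mu_*}.$$
Taking imaginary parts gives
$$\operatorname{Re}\sigma=\frac{\xi\operatorname{Im}\mu}{1+\xi^2}=\frac{(1+q')\,\xi^2}{1+\xi^2}\Big(1+\frac{\mu_*(2-\mu_*)}{|\mu-\mu_*|^2}\Big)^{-1}\ge c\xi^2 .$$
At $\xi=0$ both eigenvalues vanish. ∎

*Remark.* At $\xi=0$ the roots $\mu$ are the eigenvalues of $A_q$. Both characteristic families of (2) thus acquire a negative viscosity of order $\varepsilon$. If learning does not respond to its benefit, that is if $q=0$, the density mode has the purely imaginary eigenvalue $c_0(\bar k-k)$. So the instability comes from optimisation: agents just below a bump in the density learn more, and thereby join it.

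**A two-point estimate.** The growth rate degenerates at both low and high frequencies. We control high frequencies forward in time and all others backward. Put
$$\Lambda_\kappa(\xi)=\exp\big(\kappa\min(|\xi|,1)\big).$$

**Lemma 4.** *There is $K\ge16$ such that the following holds for large $R$ and $0\le\gamma\le R^{-1/2}$. Let $Y'=\mathcal M(\xi)Y+G$ on $[0,R]$, and write $\Lambda(\tau)=\Lambda_{\gamma(R-\tau)}(\xi)$. Then*
$$\Lambda(\tau)|Y(\tau)|\le CR\Big(|Y(R)|+\int_0^R\Lambda(s)|G(s)|\,ds+\mathbf 1_{|\xi|\ge K}\,e^{\gamma R}|Y_1(0)|\Big).\tag{10}$$
*If $1\le|\xi|\le8$, then also*
$$|Y(0)|\le C\Big(e^{-cR}|Y(R)|+\int_0^Re^{-cs}|G(s)|\,ds\Big).\tag{11}$$

*Proof.* The symbol is bounded, so unitary triangularisation gives
$$\|e^{-s\mathcal M(\xi)}\|\le C(1+s)e^{-sd(\xi)}\qquad(s\ge0).$$
Duhamel's formula from $\tau=R$ and Lemma 3 give (11). The same formula gives (10) whenever $\gamma\min(|\xi|,1)-d(\xi)\le C/R$. This covers $|\xi|\le K$, because $\gamma|\xi|-c\xi^2\le\gamma^2/(4c)$. It also covers every $\xi$ with $d(\xi)\ge\gamma$.

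It remains to treat $|\xi|\ge K$ with $d(\xi)<\gamma$. As $|\xi|\to\infty$,
$$\mathcal M(\xi)\to c_0\begin{pmatrix}0&q\\0&1\end{pmatrix}.$$
Choose $K$ so large that, for $|\xi|\ge K$, there is a uniformly well-conditioned eigenbasis $e_1,e_2$ with these properties: $e_1$ has first entry $1$ and its eigenvalue has real part $d(\xi)$, while the eigenvalue of $e_2$ has real part at least $c_0/2$.

Write $Y=\eta_1e_1+\eta_2e_2$. Since $c_0/2\ge\gamma$, backward integration bounds $\Lambda|\eta_2|$ by the first two terms on the right of (10). Next, $|\eta_1(0)|\le|Y_1(0)|+C|\eta_2(0)|$. Finally, $\Lambda(\tau)e^{(\tau-s)d}\le\Lambda(s)$ for $s\le\tau$, so forward integration bounds $\Lambda|\eta_1|$. ∎

## 4 The obstruction to the local limit

Fix a compact interval $J\subset(0,\infty)$, a time $t_0\in(0,T)$ and a number $M\ge2$. Throughout this section, $f_I$ is bounded on $(0,\infty)$, and positive and $C^1$ on $J$. A solution of (1) is called *non-degenerate* if
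$$f\le M\quad\text{and}\quad 1/M\le S\le1-1/M\qquad\text{on }J\times[0,t_0].$$
Constants may depend on these fixed data, but not on $\varepsilon$ or on the solution.

### 4.1 Reduction to a small perturbation

Let $R$ be large and put $L=R^4$. Consider a non-degenerate solution and a point $z_0$ such that
$$
\begin{gathered}
e^{-R}\le\varepsilon\le R^{-19},\qquad I=[z_0-8\varepsilon L,\ z_0+8\varepsilon L]\subset J,\\
\frac1{\varepsilon R}\int_0^{\varepsilon R}\operatorname{osc}_IS(\cdot,t)\,dt\le R^{-15}.
\end{gathered}\tag{12}
$$
Set $f_0=f_I(z_0)$, $B_0=B(z_0,0)$, $p_0=B_0/f_0$ and $\bar v(0)=v(0,0)$. Define $u$ by (9) for $|x|\le3L$, and extend it by zero. Let $\iota=\varepsilon x\,\mathbf 1_{|x|\le3L}$.

**Lemma 5.** *Under (12), on $\mathbb R\times[0,R]$ we have $|u|\le R^{-8}$ and*
$$\partial_\tau u=\mathcal G(u,\iota)+\mathcal R .$$
*Here $|\mathcal R|\le CR^{-8}$ everywhere, and $|\mathcal R|\le e^{-L/3}$ for $|x|\le2L$.*

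*Proof.* Let $\omega(\tau)=\operatorname{osc}_IS(\cdot,\varepsilon\tau)$, so that $\int_0^R\omega\,d\tau\le R^{-14}$. Put $\eta=R^{-25/2}$. Since $\int f\,dx=1/\varepsilon\le e^R$, agents outside $I$ contribute $O(e^{-L/2})$ to $E_-(\alpha f)$ and $E_+f$ on $|x|\le7L$.

*The density.* Let $\phi=(f-f_0)\mathbf 1_{|x|\le8L}$ and $\bar\alpha(\tau)=\alpha(S(z_0,\varepsilon\tau))$. For $|x|\le7L$,
$$\partial_\tau\log f=\bar\alpha\,(E_--E_+)\phi+O(\omega+e^{-L/2}).\tag{13}$$
For $|y|\le6L$, put $\varpi(x)=e^{-|x-y|/R}$ and
$$\mathcal E=\int_{-7L}^{7L}\varpi\,\big(f-f_0-f_0\log(f/f_0)\big)\,dx .$$
As $f\le M$, we have $\int\varpi\phi^2\le C\mathcal E+Ce^{-R^2}$. The operator $E_--E_+$ is antisymmetric, and $\log\varpi$ has Lipschitz constant $1/R$. Therefore
$$\Big|\int\varpi\phi\,(E_--E_+)\phi\Big|\le \frac CR\int\varpi\phi^2.$$
Multiply (13) by $\varpi\phi$ and use $2|\phi|\le R^{14}\phi^2+R^{-14}$ in the term containing $\omega$. This gives
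$$\mathcal E'\le C(R^{-1}+R^{14}\omega)\,\mathcal E+CR^{-13}\omega+Ce^{-R}.$$
Also $\mathcal E(0)\le CR(\varepsilon L)^2$. Gronwall's inequality yields $\mathcal E\le CR^{-27}$, and so $|E_\pm\phi(y)|\le CR^{-27/2}$. Integrating (13), we find $f=f_0+O(\eta)$ on $|x|\le6L$. Hence $h:=E_+f=f_0+O(\eta)$ on $|x|\le5L$.

*The value function.* By (3), $B$ is bounded on $I$, and its oscillation there is $O(\omega+\varepsilon L)$. Since $v+B/h=E_+(vf)/h$, differentiation gives
$$\partial_x(v+B/h)=fB/h^2.\tag{14}$$
Thus $|v(y)-v(x)|\le C(1+|y-x|)$ on $[-5L,5L]$. By (8), the difference $v(y)-v(x)$ changes by at most $C(R^{-14}+\varepsilon LR)\le C\eta$ during $[0,R]$.

For $x\le X$ we have the identity
$$B(x)=\int_x^Xe^{x-y}\big(v(y)-v(x)\big)f(y)\,dy+e^{x-X}\big[B(X)+(v(X)-v(x))h(X)\big].\tag{15}$$
With $X=5L$, it shows that $B(x,\cdot)$ varies by $O(\eta)$ on $[0,R]$ whenever $|x|\le4L$. At some time we have $\omega\le R^{-15}$. Consequently $B=B_0+O(\eta)$ for $|x|\le4L$ and all $\tau\in[0,R]$.

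*Conclusion.* Equation (14) now gives $u_2(\cdot,0)=O(L\eta)$, and (8) gives $\partial_\tau u=O(\eta)$. Hence $|u|\le CL\eta\le R^{-8}$, and the global bound on $\mathcal R$ follows.

Finally, (15) with $X=3L$ gives $B=B_0(1+\beta(u))+O(Le^{-L/2})$ on $|x|\le5L/2$. On $|x|\le2L$, the contributions to (8) and to $\mathcal G$ from $|x|>5L/2$ are also $O(Le^{-L/2})$. This gives the second bound. ∎

### 4.2 Estimate of the initial density

Fix an even function $\Psi$ of Gevrey order 2 such that
$$\Psi=1\text{ on }[-1,1],\qquad \operatorname{supp}\Psi\subset[-2,2],\qquad \sum_{\nu\in\mathbb Z}\Psi(\cdot-3\nu)=1.$$
Compactly supported functions of Gevrey order 2 have Fourier transforms bounded by $Ce^{-c\sqrt{|\xi|}}$.

**Weighted norms.** Let $\ell=R^3$ and $\chi_y(x)=\Psi((x-y)/\ell)$. For $0\le\gamma\le R^{-1/2}$ and $0\le\tau\le R$, define
$$\gamma_y=\gamma\,(1-|y|/L)_+,\qquad \kappa(y)=\gamma_y(R-\tau),$$
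$$\|u\|_{(\kappa)}=\|\Lambda_\kappa\hat u\|_{L^2}+\|u\|_\infty,\qquad [u]=\sup_{y\in\mathbb R}\|\chi_yu\|_{(\kappa(y))}.$$

**Lemma 6.** *Uniformly in $R$, $\gamma$ and $\tau$,*
$$[u\tilde u]\le C[u][\tilde u],\qquad [E_\pm u]\le C[u],\qquad \|\chi_y\mathcal Mu-\mathcal M(\chi_yu)\|_{(\kappa(y))}\le C\ell^{-1}[u].$$

*Proof.* First we show that $\|\cdot\|_{(\kappa)}$ is an algebra norm, up to a constant independent of $\kappa$. Split $u=u'+u''$ into the frequencies $|\xi|\le1$ and $|\xi|>1$, and split $\tilde u$ likewise. By Cauchy–Schwarz, $\|\Lambda_\kappa\hat u'\|_{L^1}\le C\|u\|_{(\kappa)}$. Since $\Lambda_\kappa(\xi+\xi')\le\Lambda_\kappa(\xi)\Lambda_\kappa(\xi')$, Young's inequality controls $u'\tilde u$ and $u''\tilde u'$. The weighted norm of $u''\tilde u''$ is at most
$$Ce^\kappa\|u''\|_{L^2}\|\tilde u''\|_\infty\le C\|u\|_{(\kappa)}\|\tilde u\|_{(\kappa)}.$$

Next, let $\tilde\chi(x)=\Phi((x-y)/\ell)$, where $\Phi$ is $\Psi'$ or $\Psi(\cdot/2)$. We have $\Lambda_\kappa\le e^{\sqrt{R|\xi|}}$ and $\ell\gg R$, so $\|\Lambda_\kappa\hat{\tilde\chi}\|_{L^1}\le C$. Multiplication by $\tilde\chi$ is therefore bounded in $\|\cdot\|_{(\kappa)}$.

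The function $\kappa(y)$ has Lipschitz constant at most $1/\ell$. Inserting the partition of unity $\chi_{y+3\nu\ell}$, we get
$$\|\tilde\chi u\|_{(\kappa(y))}\le C[u],\qquad [u(\cdot+s)]\le e^{|s|/\ell}[u].$$
The product bound follows from $\chi_yu\tilde u=(\chi_yu)\big(\Psi(\tfrac{x-y}{2\ell})\tilde u\big)$. The translation bound gives the estimate for $E_\pm$.

Finally, $\mathcal M$ is a constant matrix plus a convolution whose kernel is bounded by $Ce^{-|s|/2}$. The commutator bound follows from the two displayed estimates and the identity $\chi_y(x+s)-\chi_y(x)=\int_0^s\chi_y'(x+s')\,ds'$. ∎

**The main inequality.** Extend $f_I$ by zero to $\mathbb R$. Let $P_j$ be the Fourier multiplier $\Psi(2^{-j}\xi)$ in the variable $z$, and put $\Delta_j=P_j-P_{j-1}$.

**Proposition 7.** *Assume (12) with $R$ large, and choose $j$ with $2\le2^j\varepsilon<4$. Then*
$$|\Delta_jf_I(z_0)|\le CR^{-1/2}\rho+e^{-\sqrt R},\qquad\text{where }\ \rho=\sup_{|z-z_0|\le2\varepsilon L}|f_I-P_jf_I|.\tag{16}$$

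*Proof.* Since $f_I$ is bounded, and is $C^1$ on $I$, we have $\rho\le C\varepsilon+Ce^{-c\sqrt L}\le R^{-6}$. Define $\gamma_*\in[0,R^{-1/2}]$ by
$$e^{-\gamma_*R}=\max\big(R^6\rho,\ e^{-\sqrt R}\big).$$
For $0\le\gamma\le\gamma_*$, let $\mathcal N(\gamma)=\sup_\tau[u(\tau)]$. This is continuous in $\gamma$, since
$$\mathcal N(\gamma)\le\mathcal N(\gamma')\le e^{(\gamma'-\gamma)R}\mathcal N(\gamma)\qquad(\gamma\le\gamma').$$
Lemma 5 gives $\mathcal N(0)\le C\sqrt\ell\,R^{-8}=CR^{-13/2}$.

*The forcing.* Suppose that $\mathcal N(\gamma)\le R^{-3}$. Write $\partial_\tau(\chi_yu)=\mathcal M(\chi_yu)+G_y$.

For $|y|\le L$, the cutoff $\chi_y$ is supported in $|x|\le2L$. There $\iota=\varepsilon x$ and $\mathcal R$ is exponentially small. For $|y|>L$, we have $\kappa(y)=0$. It follows that
$$[\iota]\le C\varepsilon L\sqrt\ell\le R^{-13},\qquad [\mathcal R]\le CR^{-13/2}.$$
Expand $H$ and $H_B$ in power series at $(z_0,B_0)$. By Lemma 6,
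$$[\mathcal G(u,\iota)-\mathcal Mu]\le C\big([u]^2+[\iota]+\varepsilon[u]\big).$$
Adding the commutator, we obtain
$$\mathcal F:=\sup_{y,\tau}\|G_y\|_{(\kappa(y))}\le C\big(\mathcal N^2+R^{-3}\mathcal N+R^{-13/2}\big).\tag{17}$$

*The high frequencies of the datum.* In the variable $x$, the function $P_jf_I$ has spectrum in $[-8,8]$ and $L^2$-norm at most $C\varepsilon^{-1/2}\le Ce^{R/2}$. On $|\xi|\ge8$, the function $\hat\chi_y$ is $O(e^{-cR^{3/2}})$ in both $L^1$ and $L^2$.

For $|y|\le L$, decompose
$$f_0\chi_yu_1(0)=\chi_y(P_jf_I-f_0)+\chi_y(f_I-P_jf_I).$$
Young's inequality for the first term and Plancherel's theorem for the second give
$$e^{\gamma R}\,\big\|\mathbf 1_{|\xi|\ge K}\,\widehat{\chi_yu_1(0)}\big\|_{L^2}\le Ce^{\gamma R}\big(\sqrt\ell\,\rho+e^{-R}\big)\le CR^{-9/2}.$$

*Closing the estimate.* For $|y|\le L$, apply (10) to $\widehat{\chi_yu}$, with $\gamma_y$ in place of $\gamma$, and take $L^2$-norms in $\xi$. The cases $|y|>L$, and the $L^\infty$ part of the norm, are covered by Lemma 5. We obtain
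$$\mathcal N\le CR\big(R^{-13/2}+R\mathcal F+R^{-9/2}\big)\le C\big(R^{-7/2}+R^{-1}\mathcal N\big).$$
Thus $\mathcal N\le CR^{-7/2}$, which is strictly smaller than $R^{-3}$. By continuity, this bound holds up to $\gamma=\gamma_*$. Then (17) gives $\mathcal F\le CR^{-13/2}$.

*The intermediate frequencies.* Take $\gamma=\gamma_*$ and $y=0$. On the band $1\le|\xi|\le8$, the $L^2$-norm of $\hat G_0(s)$ is at most $e^{-\gamma_*(R-s)}\mathcal F$. By (11),
$$\big\|\widehat{\chi_0u(0)}\big\|_{L^2(1\le|\xi|\le8)}\le C\big(e^{-cR}+R^{-13/2}e^{-\gamma_*R}\big)\le C\big(R^{-1/2}\rho+R^{-6}e^{-\sqrt R}\big).$$
In the variable $x$, the symbol of $\Delta_j$ is supported in this band. Replacing $f_I-f_0$ by $f_0\chi_0u_1(0)$ changes $\Delta_jf_I(z_0)$ by $O(e^{-c\sqrt\ell})$. This proves (16). ∎

### 4.3 Consequences for the local limit

**Theorem 8.** *Let Assumption 1 hold. Let $f_I$ be bounded, and positive and $C^1$ on $J$. Suppose that for every small $\varepsilon$, system (1) has a non-degenerate solution with learning time $S^\varepsilon$. Let $S$ be a function on $J\times[0,t_0]$ that is Lipschitz in $z$, uniformly in $t$. All norms are taken on this rectangle.*

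1. *Let $\theta\in(0,1]$. If $\|S^\varepsilon-S\|_\infty=O(\varepsilon^\theta)$, or if $S^\varepsilon(\cdot,t)$ is bounded in $C^{0,\theta}(J)$ uniformly in $t$ and $\varepsilon$, then $f_I$ is Gevrey of order $40/\theta$ in the interior of $J$.*
2. *If $\|S^\varepsilon-S\|_\infty=O(|\log\varepsilon|^{-31})$, then $f_I$ is $C^\infty$ in the interior of $J$.*

*Proof.* Put $\varepsilon_j=2^{1-j}$. In case 1, take $R_j=\varepsilon_j^{-\theta/20}$. The oscillation in (12) is then at most $C(\varepsilon_jR_j^4)^\theta\le CR_j^{-16}$. In case 2, take $R_j=|\log\varepsilon_j|^{2.05}$, so that $R_j^{-15}=|\log\varepsilon_j|^{-30.75}$.

In both cases, (12) holds for large $j$ whenever $I\subset J$. Moreover,
$$\sum_jR_j^{-1/2}<\infty,\qquad \sum_j\varepsilon_jR_j^4<\infty.$$

Let $J'$ be a compact interval in the interior of $J$. Put $J_{j_0}=J'$, and let $J_{j+1}$ be the closed $2\varepsilon_jR_j^4$-neighbourhood of $J_j$. If $j_0$ is large, all these intervals lie in one compact subset of the interior of $J$. Define
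$$d_j=\sup_{J_j}|\Delta_jf_I|,\qquad D_j=\sum_{\nu\ge j}d_\nu .$$
Since $f_I$ is $C^1$, we have $D_j\le C2^{-j}$.

On $J_{j+1}$ we have $|f_I-P_jf_I|\le D_{j+1}$. Proposition 7 therefore gives
$$D_j\le\big(1+CR_j^{-1/2}\big)D_{j+1}+e^{-\sqrt{R_j}}.$$
The product of the factors converges and $D_j\to0$. Hence
$$D_j\le C\sum_{\nu\ge j}e^{-\sqrt{R_\nu}}.$$
This is $O\big(\exp(-c\,2^{j\theta/40})\big)$ in case 1, and $O\big(\exp(-c\,j^{1.025})\big)$ in case 2.

To pass to derivatives, write $\partial_z^k\Delta_jf_I=(\partial_z^kP_{j+1})\Delta_jf_I$. The kernel of $\partial_z^kP_{j+1}$ is bounded by $(C2^j)^{k+1}\exp(-c\sqrt{2^j|z|})$. On compact subsets of the interior of $J'$ it follows that
$$|\partial_z^k\Delta_jf_I|\le C(C2^j)^k\big(d_j+e^{-c2^{j/2}}\big).$$
Summing over $j$ gives the bound $C^{k+1}(k!)^{40/\theta}$ in case 1, and a finite bound for each $k$ in case 2. ∎

Infinite smoothness is not enough. Suppose that, in a neighbourhood of $J$,
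$$f_I(z)=f_*(z)+\delta\sum_{\nu\ge1}\nu^{-\nu}\cos(2^\nu z),\qquad f_*\text{ real analytic},\quad\delta\ne0.\tag{18}$$
The series defines a $C^\infty$ function. Cutting it off outside a neighbourhood of $J$ and normalising, we obtain arbitrarily small smooth perturbations of the Pareto example in Section 1.3. They satisfy Assumption 2.

**Theorem 9.** *Let Assumption 1 hold. Let $f_I$ be bounded, positive on $J$, and of the form (18). For all sufficiently small $\varepsilon$, every non-degenerate solution of (1) has the following properties.*

1. *On each interval in $J$ of length $\varepsilon|\log\varepsilon|^9$, the function $S^\varepsilon(\cdot,t)$ oscillates by at least $3|\log\varepsilon|^{-31}$ at some time $t\le\varepsilon|\log\varepsilon|^3$.*
2. *At some time $t\le\varepsilon|\log\varepsilon|^3$, the total variation of $S^\varepsilon(\cdot,t)$ on $J$ is at least $\varepsilon^{-1}|\log\varepsilon|^{-39}$. In particular, $S^\varepsilon(\cdot,t)$ is not monotone.*

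*Proof.* Let $R=|\log\varepsilon|^{2.05}$ and $2\le2^j\varepsilon<4$. The operator $\Delta_j$ selects exactly the term $\nu=j$ of the series, and $1-P_j$ selects the terms $\nu>j$. On $J$, the analytic part and the values of $f_I$ away from $J$ contribute $O(e^{-c2^{j/2}})$ to both. This follows by inserting a cutoff of Gevrey order 2.

Let $z_0\in2^{1-j}\pi\mathbb Z$ be such that $I\subset J$. Then $\cos(2^jz_0)=1$, so for large $j$,
$$|\Delta_jf_I(z_0)|\ge\tfrac12|\delta|\,j^{-j},\qquad \rho\le|\delta|\,j^{-j}.$$
Since $\sqrt R\ge cj^{1.025}\gg j\log j$, inequality (16) is false. Hence the last condition in (12) fails at every such $z_0$: the time average of $\operatorname{osc}_IS^\varepsilon$ exceeds $R^{-15}$.

Every interval in part 1 contains such an $I$, and $R^{-15}\ge3|\log\varepsilon|^{-31}$. This proves part 1.

The interval $J$ contains at least $c/(\varepsilon R^4)$ disjoint intervals $I$ of this kind. Adding their oscillations, we see that the time average of the total variation exceeds $c\varepsilon^{-1}R^{-19}$. This is at least $\varepsilon^{-1}|\log\varepsilon|^{-39}$, which proves part 2. ∎

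**Corollary 10.** *Let Assumptions 1 and 2 hold, let $f_I$ be of the form (18), and let $T\le T_0$. Let $(f,S)$ be the solution of the local game given by Theorem 2. For all sufficiently small $\varepsilon$, every solution of (1) satisfies*
$$\sup_{J\times[0,t_0]}\big(|f^\varepsilon-f|+|S^\varepsilon-S|\big)\ge|\log\varepsilon|^{-31}.$$

*Proof.* On $J\times[0,t_0]$, the density $f$ is bounded, and $S$ is Lipschitz with values in a compact subset of $(0,1)$. A solution violating the inequality would therefore be non-degenerate, with $M$ independent of $\varepsilon$. On intervals of length $\varepsilon|\log\varepsilon|^9$, its learning time would oscillate by at most $2|\log\varepsilon|^{-31}+C\varepsilon|\log\varepsilon|^9$. This contradicts Theorem 9. ∎

*Remark.* For the kernel $k_\varepsilon$, monotonicity of the learning time is established in [4] on $[0,(1-\zeta)\varepsilon]$, and the restriction is expected there to be too strong. Theorem 9 shows that, for non-degenerate solutions and small $\varepsilon$, it cannot simply be dropped. This is so even if $f_I$ is smooth and decreasing on $J$.

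*Remark.* Section 4 applies to every solution of (1) and never uses the terminal condition. It does not assert that (1) is solvable for fixed $T$ and small $\varepsilon$. The exponents are not optimal.

Three questions remain open:

- whether uniform convergence slower than $|\log\varepsilon|^{-31}$, or weak convergence, can occur for the data (18);
- whether the local limit holds for analytic data;
- what happens to (2) on long horizons.

## References

1. D. M. Ambrose, *Existence theory for non-separable mean field games in Sobolev spaces*, arXiv:1807.02223.
2. D. M. Ambrose, M. Griffin-Pickering, A. R. Mészáros, *Kinetic-type mean field games with non-separable local Hamiltonians*, arXiv:2403.12829.
3. H. Berestycki, A. Novikov, J.-M. Roquejoffre, L. Ryzhik, *Diffusion of knowledge and the lottery society*, arXiv:2409.11479.
4. M. Burger, L. Kanzler, M.-T. Wolfram, *Boltzmann mean-field game model for knowledge growth: limits to learning and general utilities*, arXiv:2209.04677.
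5. M. Burger, A. Lorz, M.-T. Wolfram, *On a Boltzmann mean field model for knowledge growth*, SIAM J. Appl. Math. 76 (2016).
6. M. Burger, A. Lorz, M.-T. Wolfram, *Balanced growth path solutions of a Boltzmann mean field game model for knowledge growth*, Kinet. Relat. Models 10 (2017).
7. P. Cardaliaguet, P. J. Graber, *Mean field games systems of first order*, ESAIM Control Optim. Calc. Var. 21 (2015).
8. M. Colombo, G. Crippa, L. V. Spinolo, *On the singular local limit for conservation laws with nonlocal fluxes*, Arch. Ration. Mech. Anal. 233 (2019).
9. C. Foias, R. Temam, *Gevrey class regularity for the solutions of the Navier–Stokes equations*, J. Funct. Anal. 87 (1989).
10. K. O. Friedrichs, *Symmetric positive linear differential equations*, Comm. Pure Appl. Math. 11 (1958).
11. D. Gomes, L. Nurbekyan, M. Sedjro, *Conservation laws arising in the study of forward-forward mean-field games*, arXiv:1704.07209.
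12. D. Gomes, M. Ucer, *Existence and structure for first-order time-dependent mean-field games with local couplings*, arXiv:2606.28378.
13. A. Majda, *Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables*, Springer, 1984.
14. N. Lerner, T. T. Nguyen, B. Texier, *The onset of instability in first-order systems*, arXiv:1504.04477.
15. R. E. Lucas Jr., B. Moll, *Knowledge growth and the allocation of time*, J. Polit. Econ. 122 (2014).
16. G. Métivier, *Remarks on the well-posedness of the nonlinear Cauchy problem*, Contemp. Math. 368 (2005).
17. S. Muñoz, *Classical and weak solutions to local first-order mean field games through elliptic regularity*, arXiv:2006.07367.
18. G. Papanicolaou, L. Ryzhik, K. Velcheva, *Traveling waves in a mean field learning model*, Nonlinearity 34 (2021).
19. A. Porretta, L. Rossi, *Traveling waves for a nonlocal KPP equation and mean-field game models of knowledge diffusion*, Ann. Inst. H. Poincaré C 39 (2022).
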